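# Tight Privacy Bounds for Non-Convex Noisy-FedProx: The Final Model versus the Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2024) state a privacy bound for non-convex Noisy-FedProx that stays bounded in the number of rounds $T$ and does not depend on the number $n$ of records per client. We determine how far such a guarantee can be improved. Boundedness in $T$ is impossible. In $n$, a large improvement is available for arbitrary Lipschitz losses, although one record can move a proximal point by an amount that does not shrink with $n$. Over long training, the final model needs asymptotically the same noise as it does for linear losses, including the constant, in every dimension $d$. Protecting all broadcasts needs $\Theta(\sqrt{n\min\{d,n\}})$ times more. Our finite-horizon bound for the final model contains an additional dimension-dependent term. We show that this term is necessary, up to logarithms, by constructing a federation in which a record changes the covariance of the updates and the other clients convert that change into a steady drift.

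## 1 Introduction

In federated learning with differential privacy (FL-DP), clients train locally and perturb the models they upload. In Noisy-FedProx, local training minimizes the client's loss plus a proximal term with coefficient $\alpha$. Sun et al. (2024) analyze the last global model of this method for $L$-smooth losses with $\alpha>L$. With $m$ clients and gradient bound $V$, they charge each round the sensitivity $2V/(m\alpha)$. This is also the cost of replacing a client's entire dataset.

One would expect a single record among $n$ to cost much less. When $\alpha\ge2L$, this follows from strong convexity of the local problem. The argument degenerates as $\alpha$ approaches $L$, and it is unavailable for general non-smooth losses. A local problem can have two distant minimizers, with one record deciding between them. The worst-case sensitivity is then of order $V/(m\alpha)$ for every $n$.

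However, the proximal map of every loss is the gradient of a convex function, and averaging over clients preserves this property. We use it to show that the noise added just before a round, together with the noise added just after it, conceals the jumps. The effect requires the model between the two noises to be hidden.

**Table 1.** Worst-case Rényi divergence of fixed order for Lipschitz losses. Here $\kappa=\sqrt mV/(\alpha\sigma)\le1$, $k=\min\{d,n\}$ and $A=T\kappa^2/(mn)^2$, where $\sigma$ is the client noise level. For FedAvg with $K$ steps of size $\eta$, replace $1/\alpha$ by $\eta K$. Tightness refers to values below one.

| Method and view | Divergence | Status |
|---|---|---|
| FedProx, final model (Sun et al., $\alpha>L$) | bounded in $T$ | false (Theorem 1) |
| Composition of worst-case sensitivities | $n^2A$ | standard upper bound |
| FedAvg, $K\ge3$, final model | $n^2A$ | tight (Theorem 1) |
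| FedProx, all broadcasts | $nkA$ | tight (Theorem 3) |
| FedProx, final model | $(1+\kappa^4k)A$ | tight up to logarithms (Theorems 4, 5) |

In this paper we prove the last three rows of Table 1, with lower bounds for each. They support the qualitative view of Sun et al. that solving a proximal problem is better for privacy than taking plain local steps. The benefit lies in the dependence on $n$. When $d\ge n$, the final model receives this benefit and the sequence of broadcasts receives none of it.

## 2 Related Work

**Hidden-state privacy.** Feldman et al. (2018) introduced privacy amplification by iteration. Altschuler and Talwar (2022) proved convergent bounds for smooth convex losses on bounded domains, and we borrow their device of splitting each Gaussian noise. Asoodeh and Diaz (2023) and Chien and Li (2024) obtain convergent bounds for non-convex gradient methods on bounded domains. These analyses start from the worst-case sensitivity of an update, which does not decrease with $n$ in our setting. Annamalai (2024) and Nasr et al. (2024) construct non-convex problems on which hiding the iterates of DP-SGD gives essentially no advantage. We find a polynomial advantage in the worst case for the proximal method.

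**Perturbed minimizers.** Noise in the proximal center is a random linear term in the local objective, as in objective perturbation (Chaudhuri et al., 2011). The closest non-convex result is that of Neel et al. (2020). They average many perturbed minimizers of a Lipschitz loss and add output noise. Their analysis uses a stability lemma of Suggala and Netrapalli (2020), which rests on monotonicity and carries a factor $d^2$ in its $\ell_1$ formulation. We also use monotonicity. Our estimate concerns moments rather than distances, and it has no dimension factor in operator norm.

**Tools.** Comparing Gaussian mixtures through their moments is standard; see Wu and Yang (2020). Our main construction adapts a physical idea of Büttiker (1987) and Landauer (1988): a temperature that varies in space can drive a current through a periodic potential.

## 3 Preliminaries

### 3.1 The FL-DP framework

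There are $m\ge2$ clients with $n$ records each. A record is a $V$-Lipschitz function on $\mathbb R^d$, and $f_i$ is the average of client $i$'s records. Adjacent datasets differ in one record, which we take to belong to client 1. Primes refer to the second dataset.

**Noisy-FedProx.** The updates are
$$\phi_i(w)\in\arg\min_z\Big\{f_i(z)+\frac\alpha2\|z-w\|^2\Big\},\qquad w_{t+1}=\frac1m\sum_i\phi_i(w_t)+\xi_{t+1}.$$
The $\xi_t\sim\mathcal N(0,\sigma^2I/m)$ are the independent averaged client noises, and the initialization is $w_0=\xi_0$. Inexact solvers and public initialization are treated in Section 4.4.

**Noisy-FedAvg.** Here $\phi_i$ consists of $K$ gradient steps of size $\eta$ on $f_i$.

Put
$$\kappa=\frac{\sqrt mV}{\alpha\sigma},\qquad k=\min\{d,n\},\qquad A=\frac{T\kappa^2}{m^2n^2}.$$
By rescaling space and losses, we analyze FedProx with $\alpha=1$, standard Gaussian $\xi_t$ and $\kappa$-Lipschitz records. We write $e(w)=\frac1m\sum_i\phi_i(w)-w$. Tensor norms are Frobenius norms, and $c,C$ denote positive absolute constants that may change between lines.

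### 3.2 Rényi DP and the threat model

**Definition 1.** Let $D_\zeta(P\|Q)=\frac1{\zeta-1}\log\mathbb E_Q(dP/dQ)^\zeta$. Taking suprema over adjacent datasets, set
$$\varepsilon_{\rm fin}=\sup D_\zeta(w_T'\|w_T),\qquad \varepsilon_{\rm all}=\sup D_\zeta(w'_{0:T}\|w_{0:T}).$$

The first quantity concerns a recipient of the trained model. The second concerns an observer of every broadcast.

We assume $2\le\zeta\le m$ throughout, and $\kappa\le1$ except in Theorem 1 and Corollary 1. Theorem 1 shows that any fixed privacy budget forces $\kappa\le1$ once $T$ is large.

## 4 Worst-Case Privacy

### 4.1 Dependence on the number of rounds

**Theorem 1.**

(a) Noisy-FedProx has $\varepsilon_{\rm fin}\ge2\zeta A\,T/(T+1)$, already for linear losses.

(b) Noisy-FedAvg with $K\ge3$ and $n\ge2$ has $\zeta n^2A/144\le\varepsilon_{\rm fin}\le2\zeta n^2A$, where $\eta K$ replaces $1/\alpha$ in $\kappa$.

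**Remark 1.1 (The convergent bounds).** Linear losses are $L$-smooth for every $L$. Take $n=1$ and any non-degenerate local step schedule that is the same in every round. The two outputs are Gaussians with a mean gap proportional to $T$ and a variance of order $T$. Hence Theorems 3(a), 3(b) and 4 of Sun et al. cannot hold as stated. A common non-convex term in a second coordinate does not change this.

Their last step uses Cauchy–Schwarz to bound the interpolation cost from below and treats the bound as attained. With a constant expansion factor $\rho>1$ and $T\ge2$, equality requires
$$\lambda_1=\frac{\sum_{t<T}\rho^{-t}}{\sum_{t<T}\rho^{-2t}}>1,$$
which is outside the permitted range $[0,1]$.

### 4.2 Sensitivity of moments

**Theorem 2.** Let $W\sim\mathcal N(w^\circ,\varsigma^2I)$, with any center $w^\circ$ and $\varsigma\ge\kappa/3$. Put $M_j=\mathbb E\,e(W)^{\otimes j}$. For adjacent datasets,
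$$\|M_1'-M_1\|\le\frac{2\kappa}{mn}\Big(1+\frac\kappa\varsigma\Big),\qquad \|M_j'-M_j\|\le\frac{Cj^2\kappa^j\sqrt k}{mn}\quad(j\ge2),$$
$$\mathbb E\|e'(W)-e(W)\|^2\le\frac{C\kappa^2k}{m^2n}.$$

An observer who sees $W$ can use the difference $e'(W)-e(W)$ directly. When $W$ is hidden, the analysis will need only the differences of moments, which are much smaller.

### 4.3 Privacy of the broadcasts

**Theorem 3.** Noisy-FedProx satisfies
$$c\min\{1,nkA\}\le\varepsilon_{\rm all}\le C\zeta\,nkA.$$

### 4.4 Privacy of the final model

**Theorem 4.** Noisy-FedProx satisfies

(a) $\varepsilon_{\rm fin}\le2\zeta A\,\big(1+C\sqrt\kappa+C\kappa\sqrt k\big)^2$ for all $T$;

(b) $\varepsilon_{\rm fin}\le C\zeta A\,\big(1+\kappa^4k\log^2(2/\kappa)\big)$ for $T\ge\kappa^{-2}$.

**Theorem 5.** If $T\ge C\log^2(mn/\kappa)$ and $k\ge C\log(mnT/\kappa)$, then
$$\varepsilon_{\rm fin}\ge c\min\{1,\ A(1+\kappa^4k)\}.$$

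When $k$ is below this logarithmic threshold, Theorem 1(a) already matches Theorem 4(b) up to logarithms.

**Corollary 1.** Fix $m,n,d,V,\alpha,\zeta$ and a budget $\epsilon\in(0,c)$. Let $\sigma_{\rm fin}$ and $\sigma_{\rm all}$ be the infima of the noise levels that meet this budget in the two views. As $T\to\infty$,
$$\sigma_{\rm fin}=(1+o(1))\frac V{\alpha n}\sqrt{\frac{2\zeta T}{m\epsilon}},\qquad \sigma_{\rm all}=\Theta_\zeta\big(\sqrt{nk}\big)\,\sigma_{\rm fin}.$$

Indeed, Theorem 1(a) forces $\kappa=O(T^{-1/2})$ in either view. Theorems 1(a) and 4(a) then give the first formula, and Theorem 3 gives the second.

**Proposition 1 (Inexact solvers).** Suppose each client uses a deterministic measurable solver with objective error at most $V^2/(\alpha n^2)$. Then the upper bounds in Theorems 3 and 4 hold up to a constant factor.

**Remark 5.1 (Gradient solvers).** For $L$-smooth losses and $\alpha\ge L$, the local objective is convex and $2\alpha$-smooth. After $K$ full gradient steps of size $1/(2\alpha)$, its error is at most $V^2/(\alpha K)$. Proposition 1 therefore covers the full-batch iteration of Sun et al. with this step size and $K\ge n^2$, uniformly down to $\alpha=L$.

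**Remark 5.2 (Public initialization).** If $w_0$ is public, the first round can be charged its worst-case sensitivity. This adds $C\zeta\kappa^2/m^2$ once to the upper bounds.

**Theoretical comparisons.** For long training, the noise level in Corollary 1 is smaller by a factor $n$ than the one obtained by composing worst-case sensitivities. No analysis that also protects the intermediate models can achieve this, by Theorem 3. No analysis of the final model can improve its leading constant, by Theorem 1.

## 5 Conclusion

For Lipschitz losses and $\kappa\le1$, we have determined the worst-case privacy of the Noisy-FedProx broadcasts up to constants. After an initial period, we have determined that of the final model up to logarithms. The privacy loss grows with $T$, but hiding the intermediate models restores the protection that comes from holding many records.

The non-convex hard instances are non-smooth, and we do not claim their lower bounds under $\alpha\ge L$. For general losses, our upper bounds need a globally accurate local solver. We have not studied utility or the regime $\kappa\gg1$.

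## References

- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710, 2022.
- M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.
- S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
- M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 1987.
- K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
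- R. Landauer. Motion out of noisy states. *J. Stat. Phys.*, 1988.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- M. Nasr, T. Steinke et al. The last iterate advantage. arXiv:2410.06186, 2024.
- S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. *ICML*, 2020.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- A. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.
- Y. Sun, Q. Zhang, L. Shen and D. Tao. Convergent differential privacy analysis for general federated learning. arXiv:2408.15621, 2024.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## Appendix A. Preliminary Properties

We use four standard facts about Rényi divergence (see Mironov, 2017). It increases with the order, decreases under post-processing, and is subadditive under adaptive composition. A shift $x$ of $\mathcal N(0,tI)$ has divergence $\zeta\|x\|^2/(2t)$.

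Call $v$ a *$\kappa$-potential* if it is $\kappa$-Lipschitz and $v+\frac12\|\cdot\|^2$ is convex. Convex combinations of $\kappa$-potentials are $\kappa$-potentials. Define
$$v_f(w)=-\min_z\{f(z)+\tfrac12\|z-w\|^2\}.$$

**Lemma 1 (Proximal maps).** Let $f,f'$ be $\kappa$-Lipschitz.

(a) $v_f$ is a $\kappa$-potential. Every minimizer is within distance $\kappa$ of $w$, and equals $w+\nabla v_f(w)$ wherever this gradient exists.

(b) If $h=f'-f$ is $2\kappa/n$-Lipschitz, then $|v_{f'}-v_f+h|\le2\kappa^2/n$.

(c) Every $\kappa$-potential $v$ equals $v_f$ for the $\kappa$-Lipschitz loss $f(z)=\sup_x\{-v(x)-\frac12\|z-x\|^2\}$.

*Proof.* (a) Writing $z=w+x$ shows that $v_f$ is a supremum of $\kappa$-Lipschitz functions. The function
$$\psi(w)=v_f(w)+\tfrac12\|w\|^2=\max_z\{\langle w,z\rangle-\tfrac12\|z\|^2-f(z)\}$$
is convex, and each optimal $z$ is a subgradient at $w$. If $\|z-w\|>\kappa$, moving $z$ slightly toward $w$ lowers the proximal objective.

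(b) If $z,z'$ are the two minimizers, then $-h(z)\le v_{f'}(w)-v_f(w)\le-h(z')$. Both points are within $\kappa$ of $w$.

(c) Lipschitz continuity follows as in (a). The function $f+\frac12\|\cdot\|^2$ is the convex conjugate of $v+\frac12\|\cdot\|^2$. Conjugating again gives $v_f=v$. ∎

**Lemma 2 (Hermite expansion).** Let $X$ be a bounded random vector with moments $M_j=\mathbb EX^{\otimes j}$. The density of $X+\mathcal N(0,tI)$ with respect to $\mathcal N(0,tI)$ is $\sum_{j\ge0}\Lambda_j$, where
$$\Lambda_j(z)=\frac{\langle M_j,\mathrm{He}_j(z/\sqrt t)\rangle}{j!\,t^{j/2}}.$$
For any symmetric tensor $M_j$, the Gaussian norms satisfy
$$\|\Lambda_j\|_2=\frac{\|M_j\|}{\sqrt{j!\,t^j}},\qquad\|\Lambda_j\|_8\le7^{j/2}\|\Lambda_j\|_2.$$

These statements are the generating function of the Hermite polynomials, their orthogonality, and Gaussian hypercontractivity (Nelson, 1973).

**Lemma 3 (From densities to Rényi DP).** Let $P,Q$ have positive densities $\Lambda+\Delta$ and $\Lambda$ with respect to a probability measure $G$. Suppose that for all $\lambda>1$,
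$$D_\lambda(P\|Q)\le\lambda g_1^2,\qquad D_\lambda(G\|Q)\le\lambda g_2^2,$$
where $\zeta g_1+g_2$ is at most an absolute constant. Then, with norms taken under $G$,
$$D_\zeta(P\|Q)\le\tfrac\zeta2\big(\|\Delta\|_2^2+C(\zeta g_1+g_2)\|\Delta\|_8^2\big).$$

*Proof.* Let $R=dP/dQ$. Taylor's theorem gives
$$R^\zeta\le1+\zeta(R-1)+\tbinom\zeta2(R-1)^2\big(1+|R^\zeta-1|\big).$$
The hypothesis gives $1\le\mathbb E_G\Lambda^{-j}\le\exp(j(j+1)g_2^2)$. Thus $\|\Lambda^{-1}-1\|_2\le Cg_2$ and $\|\Lambda^{-3}\|_2\le C$. By Cauchy–Schwarz,
$$\mathbb E_Q(R-1)^2\le\|\Delta\|_2^2+Cg_2\|\Delta\|_8^2,\qquad \mathbb E_Q(R-1)^4\le C\|\Delta\|_8^4.$$
Since $\mathbb E_QR^\zeta\ge1$, we also have $\mathbb E_Q(R^\zeta-1)^2\le\mathbb E_QR^{2\zeta}-1\le C\zeta^2g_1^2$. Take expectations in the Taylor bound, apply Cauchy–Schwarz to its last product, and use $\log(1+x)\le x$. ∎

## Appendix B. Proof of Main Theorems

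**Proof sketch.** One record changes a client's potential by a function with a small Lipschitz constant plus a uniformly small remainder. Integration by parts moves the derivative off the remainder and onto the Jacobian of the round map. This Jacobian is positive semidefinite and has bounded mean, which gives Theorem 2 and then the upper bounds. The lower bounds in Theorems 3 and 5 use proximal maps that select the nearest point of a packing. The changed record slightly favors some of the points.

### B.1 Proof of Theorem 1

(a) Let one record be $\pm\kappa z_1$ and all the others zero. The outputs are Gaussians with covariance $(T+1)I$ whose means are $2T\kappa/(mn)$ apart.

(b) The upper bound is composition. For the lower bound, use one coordinate and the original units. Put $\lambda=\eta V/2$, and let $f$ have derivative $(x-\lambda\lceil x/\lambda\rceil)/\eta$. Client 1 holds $n-1$ copies of $f$ and one record $f(x)\pm Vx/2$. The other clients hold zero losses.

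A local step is $x\mapsto\lambda\lceil x/\lambda\rceil\mp\lambda/n$, and the iterates almost surely avoid the kinks. Over $K$ steps, the displacement is at most $\lambda$ for the first sign and at least $(K-1)\lambda$ for the second. Threshold tests on $w_T$ therefore do at least as well as optimal tests between Gaussians with variance $(T+1)\sigma^2/m$ and mean gap $T(K-2)\lambda/m$.

By Blackwell's theorem, a pair of laws that is harder to test at every level is a post-processing of the easier pair (see Dong et al., 2022). Hence
$$\varepsilon_{\rm fin}\ge\frac\zeta8\Big(\frac{K-2}K\Big)^2\frac T{T+1}\,n^2A\ge\frac{\zeta n^2A}{144}.\qquad∎$$

### B.2 Proof of Theorem 2

Let $h=f_1'-f_1$, $u=v_{f_1'}-v_{f_1}$ and $\bar u=u+h$. Then $e'-e=\nabla u/m$ almost everywhere, and $|\bar u|\le2\kappa^2/n$.

**Lemma 4 (Dimension-free estimate).** For every $\kappa$-potential $v$ and every $j\ge0$, the $d^j\times d$ matrix
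$$B_j(v)=\mathbb E\big[\nabla v(W)^{\otimes j}\,\nabla u(W)^\top\big]$$
satisfies
$$\|B_j(v)\|_{\rm op}\le\frac{2\kappa^{j+1}}n\Big(1+\frac\kappa\varsigma+5j\Big).$$

*Proof.* Mollifying $v,u,h$ preserves the Lipschitz bounds, the convexity condition and the bound on $\bar u$. The gradients converge boundedly and almost everywhere. We may therefore assume that these functions are smooth with bounded Hessians.

Let $J=I+\nabla^2v\succeq0$. For a unit vector $\tau$, Gaussian integration by parts gives
$$\mathbb E\,\tau^\top J\tau=1+\varsigma^{-2}\,\mathbb E\big[\partial_\tau v\,\langle W-w^\circ,\tau\rangle\big]\le1+\kappa/\varsigma\le4.\tag{1}$$

Fix a symmetric $j$-tensor $\Theta$ of norm one and put $p(x)=\langle\Theta,x^{\otimes j}\rangle$. It suffices to bound $\mathbb E[p\,\partial_\tau u]$, where $p$ and $\nabla p$ are evaluated at $\nabla v(W)$. Integrating by parts again,
$$\mathbb E[p\,\partial_\tau u]=-\mathbb E[p\,\partial_\tau h]+\varsigma^{-2}\mathbb E\big[\bar u\,p\,\langle W-w^\circ,\tau\rangle\big]-\mathbb E\big[\bar u\,\nabla p^\top(J-I)\tau\big].$$
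Since $|p|\le\kappa^j$, the first two terms contribute at most $2\kappa^{j+1}(1+\kappa/\varsigma)/n$.

The last term vanishes for $j=0$. For $j\ge1$, regard $\Theta$ as a $d^{j-1}\times d$ matrix. For every $z$ we have $|\langle\nabla p,z\rangle|\le j\kappa^{j-1}\|\Theta z\|$, that is,
$$\nabla p\,\nabla p^\top\preceq j^2\kappa^{2j-2}\,\Theta^\top\Theta.$$
The matrix $\Theta^\top\Theta$ is deterministic and has trace one. So (1) gives $\mathbb E\,\nabla p^\top J\nabla p\le4j^2\kappa^{2j-2}$. Cauchy–Schwarz for the positive semidefinite form $J$ now gives $\mathbb E|\nabla p^\top J\tau|\le4j\kappa^{j-1}$. Also $|\nabla p^\top\tau|\le j\kappa^{j-1}$. The last term is therefore at most $(2\kappa^2/n)\cdot5j\kappa^{j-1}$. ∎

The matrix $B_j$ has rank at most $d$. It is an average of rank-one matrices of norm at most $2\kappa^{j+1}$, so its nuclear norm has the same bound. Thus
$$\|B_j\|^2\le\min\big\{d\|B_j\|_{\rm op}^2,\ 2\kappa^{j+1}\|B_j\|_{\rm op}\big\}\le C(j+1)^2\kappa^{2j+2}\,k/n^2.$$

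Let $v_\theta$ interpolate linearly between the averaged potentials of the two datasets. Then
$$M_j'-M_j=\frac jm\int_0^1\mathrm{Sym}\,B_{j-1}(v_\theta)\,d\theta.$$
This proves the first two claims, using Lemma 4 directly for $j=1$. Finally,
$$\mathbb E\,\nabla u\nabla u^\top=B_1(v_{f_1'})-B_1(v_{f_1})\preceq(C\kappa^2/n)I.\tag{2}$$
Taking the trace and using $\|\nabla u\|\le2\kappa$ proves the third claim. ∎

### B.3 Proof of Theorem 3

Run the process on the unprimed dataset and put
$$\Delta_t=e'(w_t)-e(w_t),\qquad \Sigma=\sum_{t<T}\|\Delta_t\|^2,\qquad \mathcal M=\sum_{t<T}\langle\Delta_t,\xi_{t+1}\rangle.$$
The likelihood ratio of the broadcasts is $R=\exp(\mathcal M-\Sigma/2)$. For every $\lambda$ we have $\mathbb E\exp(\lambda\mathcal M-\lambda^2\Sigma/2)=1$. Hölder's inequality, with $\lambda=2\zeta$ and $\lambda=3/4$ respectively, yields
$$\mathbb ER^\zeta\le\big(\mathbb E\exp(2\zeta^2\Sigma)\big)^{1/2},\qquad \mathbb ER^{1/2}\le\big(\mathbb E\exp(-3\Sigma/16)\big)^{1/3}.\tag{3}$$

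**Upper bound.** Given the past, $w_t$ is Gaussian with identity covariance. Moreover $2\zeta^2\|\Delta_t\|^2\le8$. By Theorem 2, the conditional mean of $\exp(2\zeta^2\|\Delta_t\|^2)$ is at most $1+C\zeta^2\kappa^2k/(m^2n)$. Multiply over $t$ and use (3).

**The instance.** We use $k$ coordinates. Put $\varrho=\kappa/8$ and $\beta=\varrho^2/n$. Let $\mathcal P\subset\mathbb R^k$ be a maximal $\varrho$-separated set, so that every point is within $\varrho$ of $\mathcal P$. Give its points independent fair marks $s_p\in\{0,1\}$, and define
$$f=\tfrac\kappa2\operatorname{dist}(\cdot,\mathcal P),\qquad \chi(z)=\max_ps_p\big(1-\|z-p\|/\varrho\big)_+.$$
Client 1 holds $n$ copies of $f$, and the adjacent dataset replaces one by $f-\varrho^2\chi$. The other clients hold zero losses.

For either dataset, comparison with the point of $\mathcal P$ nearest to $w$ shows that a minimizer $z$ has $\|z-w\|\le2\varrho$. Suppose $z$ were at distance $t\in(0,\varrho]$ from $\mathcal P$. Moving it to $\mathcal P$ would change the objective by at most $t(-4\varrho+\varrho+2\varrho+\varrho/2)<0$. Hence $\phi_1(w)$ is the nearest point $p$, while $\phi_1'(w)$ minimizes $\frac12\|w-p\|^2-\beta s_p$ over $\mathcal P$.

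Let $E$ be the set of $w$ for which some $\tilde p\ne p$ in $\mathcal P$ satisfies
$$\tfrac12\|w-\tilde p\|^2-\tfrac12\|w-p\|^2<\beta.\tag{4}$$
For $w\in E$, with probability at least $1/4$ over the marks, the two proximal points differ. They are then at least $\varrho$ apart.

**The mass of $E$.** Shrink each Voronoi cell toward its center by a factor $t$. Let $F(t)$ be the $\mathcal N(w^\circ,I)$-mass of the union of the shrunken cells.

Consider a segment from a center $p$ to a boundary point shared with $\tilde p$. Along it, the left side of (4) falls linearly from at most $2\varrho^2$ to zero. So $E$ contains the complement of the cells shrunk by $t_*=1-1/(4n)$.

Changing variables in each cell and differentiating gives
$$tF'(t)\ge kF(t)-\varrho\,\mathbb E\|W-w^\circ\|\ge kF(t)-\sqrt k/8.$$
Either $F(t_*)\le1/2$, or $F'\ge k/4$ on $[t_*,1]$. In both cases $E$ has mass at least $k/(16n)$, for every center $w^\circ$.

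**Lower bound.** Let $N$ count the times $t<T$ with $w_t\in E$. Let $N'\le N$ count those at which the proximal points differ. Put $a=3\varrho^2/(16m^2)$. The mass bound gives $\mathbb E\exp(-aN)\le\exp(-c\,nkA)$.

The unprimed path is independent of the marks, so $\mathbb E[N'\mid\text{path}]\ge N/4$. Concavity gives $1-\exp(-aN')\ge(N'/N)(1-\exp(-aN))$ when $N>0$. Some fixed marking therefore satisfies
$$1-\mathbb E\exp(-3\Sigma/16)\ge c\min\{1,nkA\}.$$
Now use (3) and $D_\zeta\ge D_{1/2}=-2\log\mathbb ER^{1/2}$. ∎

### B.4 Proof of Theorem 4

**Splitting the noise.** Put $\varsigma^2=\kappa/5$, so that $\varsigma\ge\kappa/3$. Write $\xi_t=\xi_t^1+\xi_t^2+\xi_t^3$ with independent parts of variances $2\varsigma^2$, $1-4\varsigma^2$ and $2\varsigma^2$. The variables $y_t=w_t-\xi_t^3$ form a Markov chain:
$$y_{t+1}=y_t+X_t+e(w_t)+\xi_{t+1}^2,\qquad X_t=\xi_t^3+\xi^1_{t+1}.$$
The laws of $y_0$ and $X_t$ do not depend on the data, and $w_T$ is a post-processing of $y_T$. Given $y_t$ and $X_t$, the model $w_t$ has law $\mathcal N(y_t+X_t/2,\varsigma^2I)$, so Theorem 2 applies to it.

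Let $\mathsf P,\mathsf P'$ be the kernels of this chain, and let $\mathsf H$ add standard Gaussian noise. For a signed kernel $\mathsf K$, define
$$[\mathsf K]_t=\sup_y\Big\|\frac{d\mathsf K(y,\cdot)}{d\mathcal N(y,tI)}\Big\|_{L^8(\mathcal N(y,tI))}.$$
The density of a product of kernels is the conditional expectation of the product of their densities, given the endpoint. Jensen's inequality thus gives $[\mathsf K_1\mathsf K_2]_{s+t}\le[\mathsf K_1]_s[\mathsf K_2]_t$.

Consider one step of the chain followed by $t-1$ steps of $\mathsf H$. Given the first step's variable $X$, the displacement $e$ is blurred by noise of variance $t-4\varsigma^2\ge t/5$. Apply Lemma 2 and Theorem 2, and then remove the conditioning by Jensen's inequality. This gives
$$[(\mathsf P-\mathsf H)\mathsf H^{t-1}]_t\le\frac{C\kappa}{\sqrt t},\qquad[(\mathsf P'-\mathsf P)\mathsf H^{t-1}]_t\le\frac C{mn}\Big(\frac\kappa{\sqrt t}+\frac{\kappa^2\sqrt k}t\Big).\tag{5}$$
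The first bound also holds for $\mathsf P'$.

Over $M$ steps from a common state, ordinary composition using the noises $\xi^2$ gives
$$D_\lambda(\mathsf P'^M\|\mathsf P^M)\le10\lambda M\kappa^2/m^2,\qquad D_\lambda(\mathsf H^M\|\mathsf P^M)\le3\lambda M\kappa^2.$$
Since $\zeta\le m$, Lemma 3 applies whenever $M\kappa^2\le1$, with $\zeta g_1+g_2\le C\kappa\sqrt M$.

**Part (a).** Take $M=1$. The $L^2$ version of the argument for (5) gives
$$\|\Delta\|_2\le\frac{2\kappa}{mn}\cdot\frac{1+\sqrt{5\kappa}}{\sqrt{1-4\kappa/5}}+\frac{C\kappa^2\sqrt k}{mn}.$$
Insert this and (5) into Lemma 3, and compose over $T$ steps.

**Part (b).** Let $N=\max\{1,\lfloor c\kappa^{-2}\rfloor\}$. Choose $c$ so small that, when $N\ge2$, the first bound in (5) sums to at most $1/2$ over $t\le N$.

For $M\le N$, expand $\mathsf P=\mathsf H+(\mathsf P-\mathsf H)$ to get
$$\mathsf P^M=\sum_{l\ge0}\ \sum_{\substack{t_0\ge0,\ t_1,\dots,t_l\ge1\\t_0+\dots+t_l=M}}\mathsf H^{t_0}\prod_{i=1}^l(\mathsf P-\mathsf H)\mathsf H^{t_i-1}.$$
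Subtract this from the expansion of $\mathsf P'^M$, replacing one factor at a time. By (5) and $\sum_ll\,2^{1-l}=4$,
$$[\mathsf P'^M-\mathsf P^M]_M\le\frac C{mn}\big(\kappa\sqrt M+\kappa^2\sqrt k\log(2M)\big).$$
For $N=1$ this bound is (5) itself.

By Lemma 3, a block of $M\le N$ steps costs at most
$$\frac{C\zeta}{m^2n^2}\big(\kappa^2M+\kappa^4k\log^2(2/\kappa)\big).$$
When $T\ge\kappa^{-2}$, at most $C\kappa^2T$ blocks cover the run. Composing them proves (b). ∎

### B.5 Proof of Theorem 5

By Theorem 1(a), it suffices to prove the bound $c\min\{1,A\kappa^4k\}$. We use $k$ coordinates $w=(x,y)\in\mathbb R^q\times\mathbb R$, where $2\le q=k-1\le n$. Put
$$\varrho=c_0\kappa,\qquad\beta=\frac{\varrho^2}{100n},\qquad\vartheta=\frac{\varrho^2\sqrt q}{mn},\qquad\nu=1-\frac1m.$$
The small absolute constant $c_0$ is fixed at the end of Step 4. Until then, no constant depends on it.

**Step 1: The losses.** Let $\gamma$ be increasing with $\dot\gamma(t)^2=1-(2+\cos t)/100$. Let $\Gamma$ apply $\gamma$ to each coordinate, and let $D_x$ be its diagonal Jacobian.

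Take independent homogeneous Poisson processes $\Pi_0,\Pi_1$ on $\mathbb R^q$, each with mean one in a ball of radius $\varrho$. Delete every point that has another point of $\Pi_0\cup\Pi_1$ within $\varrho/2$. For a surviving point $p\in\Pi_s$, put $s_p=s$ and $a_p=\Gamma^{-1}(p)$. The anchors $a_p$ are $\varrho/2$-separated, because $\Gamma$ is 1-Lipschitz. Define
$$Q_p(x)=\tfrac12\min\{\|\Gamma(x)-p\|^2,\,4\varrho^2\},\qquad U=\min_pQ_p.$$

Where $\|\Gamma(x)-p\|<3\varrho$, the untruncated function has a diagonal Hessian with entries $\dot\gamma^2+(\gamma-p_i)\ddot\gamma\in[0,1]$. Convexity is a local property and is preserved by maxima, so $-Q_p$ is a $2\varrho$-potential. Let $g_p$ be its loss from Lemma 1(c), and put $f=\inf_pg_p$. Then $v_f=-U$.

When $Q_p(x)<2\varrho^2$, the proximal point of $g_p$ at $x$ is $z_p=x-D_x(\Gamma(x)-p)$. The mean value theorem in each coordinate gives
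$$\|z_p-a_p\|\le0.03\,\|x-a_p\|\le\varrho/16.$$

Choose a $16/\varrho$-Lipschitz function $\chi$ with values in $[0,1]$. Let it equal one within $\varrho/16$ of the anchors with $s_p=1$, and zero farther than $\varrho/8$ from them. Client 1 holds $n$ copies of $f$. The adjacent dataset replaces one by $f-n\beta\chi$. Both records are $3\varrho$-Lipschitz.

We claim that on the open set $\{U<\varrho^2\}$,
$$v_{f-\beta\chi}=-\min_p(Q_p-\beta s_p).\tag{6}$$
Evaluating the proximal objective at $z_p$, for a minimizing $p$, shows that its minimum is at most $\min_p(Q_p-\beta s_p)$. For the converse, fix any $p$ and $z$. We have
$$g_p(z)+\tfrac12\|z-x\|^2-\beta\chi(z)\ge Q_p(x)-\beta\chi(z).$$
This suffices if $s_p=1$, or $\chi(z)=0$, or $Q_p(x)\ge\varrho^2+\beta$. In the remaining case, $\|z-z_p\|\ge\varrho/4$ and $\|\Gamma(x)-p\|<3\varrho/2$. Let $h$ have length $\varrho/4$ and the direction of $z-z_p$. The function $Q_p$ is convex on the segment from $x$ to $x+h$. The definition of $g_p$ therefore gives
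$$\begin{aligned}g_p(z)+\tfrac12\|z-x\|^2&\ge Q_p(x+h)+\langle z-x,h\rangle-\tfrac12\|h\|^2\\&\ge Q_p(x)+\langle z-z_p,h\rangle-\tfrac12\|h\|^2\ \ge\ Q_p(x)+\varrho^2/32.\end{aligned}$$
Since $\varrho^2/32>\beta$, this proves (6).

Every other client holds $n$ copies of the loss whose potential is
$$v_0(x,y)=-\omega(y)U(x)+\varrho\sin S(x)\sin y,$$
where
$$\omega(y)=\frac{1+\cos y}4,\qquad S(x)=\frac1{\sqrt q}\sum_{i=1}^q\cos x_i.$$
We have $\|\nabla S\|\le1$, $\|\nabla^2S\|_{\rm op}\le1$ and $0\le\omega\le1/2$. Hence $v_0$ is $3\varrho$-Lipschitz. It is also locally a maximum of smooth functions with Hessian at least $-(1/2+C\varrho)I$. For small $c_0$ it is a $\kappa$-potential, and Lemma 1(c) supplies the loss.

**Step 2: An idealized chain.** Let $R_s\theta_s$ be the vector from a fixed location to the nearest point of $\Pi_s$, before deletion. The variables $(R_s/\varrho)^q$ are standard exponentials and the $\theta_s$ are uniform unit vectors. All four are independent.

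Let $Z$ be the shorter of the two vectors. Let $Z'=R_1\theta_1$ if $R_1^2<R_0^2+2\beta$, and $Z'=R_0\theta_0$ otherwise. If $\min_sR_s\ge\sqrt2\varrho$, reset $Z=Z'=0$. The idealized chains draw a fresh pair $(Z,Z')$ in each round and use the displacements
$$e=\nu\varrho\,\nabla(\sin S\sin y)+\Big(\big(\nu\omega+\tfrac1m\big)D_xZ,\ -\tfrac\nu2\dot\omega\|Z\|^2\Big),$$
$$e'=e+\tfrac1m\big(D_x(Z'-Z),\,0\big).$$
Both have norm at most $3\varrho$.

Couple each real process, with its random losses, to its idealized chain. In round $t$, reveal the Poisson points within $2\varrho$ of $\Gamma(x_t)$. If this ball misses the earlier ones, its contents are fresh. By (6), the real and idealized displacements then agree almost surely, unless a reset occurs or one of the two nearest points was deleted. The three possible failures have the following probabilities.

- Meeting a given earlier ball requires each coordinate of the latest Gaussian noise to lie in an interval of length $10\varrho$. This has probability at most $2^{-q}$.
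- A reset has probability $\exp(-2\cdot2^{q/2})$.
- Given the nearest point of $\Pi_s$, the other points form a Poisson process of no greater intensity than $\Pi_0\cup\Pi_1$. That point is deleted with probability at most $2\cdot2^{-q}$.

Consequently, each real output law, averaged over the losses, is within
$$CT^2\,2^{-q}\tag{7}$$
of its idealized version in total variation. We now work with the idealized chains.

**Step 3: Moments.** Fix $w$, and let $M_j,M_j'$ be the moments of $e,e'$. The displacements differ only on the event
$$\mathcal E=\{R_0^2<R_1^2<R_0^2+2\beta,\ R_0<\sqrt2\varrho\}.$$
The density of $R_1^2/\varrho^2$ is at most $q/2$, so $\Pr(\mathcal E)\le q/n$. On the other hand, suppose $(R_0/\varrho)^q\in[1/2,1]$. Then $\mathcal E$ holds whenever $(R_1/\varrho)^q$ exceeds this value by less than $q/(200n)$. Thus $\mathbb E[R_0^2;\mathcal E]\ge c\varrho^2q/n$.

Averaging over the directions gives $M_1'=M_1$ and
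$$M_2'-M_2=(\lambda_0-\lambda_1\cos y)\operatorname{diag}(D_x^2,0),\tag{8}$$
where $\lambda_0$ does not depend on $w$ and
$$\lambda_1=\frac{\nu\,\mathbb E[R_0^2;\mathcal E]}{2mq}\ge\frac{c\varrho^2}{mn}.$$

For the higher moments, we use Bessel's inequality in the form
$$\|\mathbb E[\Psi\otimes Y]\|^2\le\|\mathbb EYY^\top\|_{\rm op}\,\mathbb E\|\Psi\|^2.$$
Given radii in $\mathcal E$, the vector $Y=e'-e$ has second moment matrix at most $C\varrho^2I/(m^2q)$. Interpolate linearly from $e$ to $e'$, apply the inequality, and multiply by $\Pr(\mathcal E)$. This gives
$$\|M_j'-M_j\|\le Cj(3\varrho)^{j-2}\vartheta\qquad(j\ge2).\tag{9}$$

**Step 4: The two chains move at different speeds.** The laws of $e$ and $e'$ are $2\pi$-periodic in each coordinate of $w$. Let $\mathsf P,\mathsf P'$ now be their Markov operators on $L^2$ of the $k$-torus with its uniform probability measure. Let $\mathsf H$ again add standard Gaussian noise, and put
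$$\mathsf DF=\tfrac12\langle M_2'-M_2,\nabla^2\mathsf HF\rangle.$$
This is the $j=2$ term of $\mathsf P'-\mathsf P$ in Lemma 2.

By Cauchy–Schwarz, a degree-$j$ term with tensor $M$ maps $F$ to a function bounded pointwise by $\|M\|(\mathsf HF^2/j!)^{1/2}$. Integrating and using (9), we obtain
$$\|\mathsf P-\mathsf H\|,\ \|\mathsf P'-\mathsf H\|\le C\varrho,\qquad\|\mathsf D\|\le C\vartheta,\qquad\|\mathsf P'-\mathsf P-\mathsf D\|\le C\varrho\vartheta.\tag{10}$$
The same expansion bounds the total variation distance between the two kernels by $C\vartheta$ at every state.

Modulo constants, $\mathsf H$ has norm $\exp(-1/2)$. For small $c_0$, the operators $\mathsf P,\mathsf P'$ therefore have norm at most $3/4$ modulo constants. Iterating their adjoints from the uniform density gives stationary densities $\pi,\pi'$ within $C\varrho$ of $1$ in $L^2$.

In both chains, the mean displacement of $y$ is the same function $b$. It satisfies
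$$b=b_0+O(\varrho^2),\qquad b_0=\nu\varrho\sin S\cos y.$$
Stationarity of $\pi'$ and telescoping give the first equality below:
$$\pi'(b)-\pi(b)=\sum_{t\ge0}\pi'\big((\mathsf P'-\mathsf P)\mathsf P^tb\big)=\sum_{t\ge0}\int\mathsf D\mathsf H^tb_0+O(\varrho^2\vartheta).$$
For the second, replace $\pi'$ by $1$, $\mathsf P'-\mathsf P$ by $\mathsf D$, $\mathsf P^t$ by $\mathsf H^t$, and $b$ by $b_0$. Each replacement costs $O(\varrho^2\vartheta)$ by (10). Here $\mathsf P'-\mathsf P$ and $\mathsf D$ annihilate constants, and $\mathsf P^t-\mathsf H^t$ has norm at most $C\varrho\,t(3/4)^{t-1}$ modulo constants.

To evaluate the sum, insert (8) and integrate by parts twice in each $x_i$. We have
$$\partial_i^2\big(\dot\gamma(x_i)^2\big)=\frac{\cos x_i}{100},\qquad\mathsf H(\cos x_i\cos y)=\exp(-1)\cos x_i\cos y.$$
The $\lambda_0$ term integrates to zero in $y$. Hence
$$\sum_{t\ge0}\int\mathsf D\mathsf H^tb_0=-\frac{\lambda_1\nu\varrho\sqrt q}{400}\Big(\sum_{t\ge1}\exp(-t)\Big)\int S\sin S.$$
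Since $\int S^2=1/2$ and $\int S^4\le3/4$, we have $\int S\sin S\ge\int(S^2-S^4/6)\ge3/8$. Fixing $c_0$ sufficiently small gives
$$\pi(b)-\pi'(b)\ge c\varrho\vartheta.\tag{11}$$

**Step 5: Finite time.** Let $\rho_t$ be the density of $w_t$ on the torus, and let $t_1=\lceil2\log(3k)\rceil$. At time $t_1$, the driftless walk has density at most $(1+1/k)^k\le3$, by its Fourier series. The likelihood ratio of our path with respect to that walk has second moment at most $\exp(9\varrho^2t_1)$. Cauchy–Schwarz gives $\|\rho_{t_1}\|_2\le k^C$.

The density then converges to $\pi$ at rate $3/4$, and the same holds for the primed chain. So there is $t_2\le C\log(mn/\kappa)$ such that, for $t\ge t_2$, both densities have $L^2$ norm at most $3$ and (11) gives
$$\mathbb Eb(w_t)-\mathbb Eb(w_t')\ge c\varrho\vartheta.$$
For $t<t_2$, the total variation bound on the kernels bounds this difference in absolute value by $Ct\varrho\vartheta$. Since $T\ge Ct_2^2$,
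$$\delta:=\mathbb Ey_T-\mathbb Ey_T'\ge cT\varrho\vartheta.$$

The variable $y_T$ is $\sum_{t<T}b(w_t)$ plus a martingale of variance $O(T)$. Put $\tilde b=b-\pi(b)$. For $t\ge t_2$,
$$|\mathbb E\,\tilde b(w_t)\tilde b(w_{t+j})|\le\|\tilde b\|_\infty\|\rho_t\|_2\|\mathsf P^j\tilde b\|_2\le C(3/4)^j.$$
Thus $\operatorname{Var}y_T\le C(T+t_2^2)\le CT$, and likewise for $y_T'$.

Let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance between the laws of $y_T$ and $y_T'$. Center $y$ at the midpoint of the two means and apply Cauchy–Schwarz. This gives
$$H^2\ge\frac{\delta^2}{\delta^2+2\operatorname{Var}y_T+2\operatorname{Var}y_T'}\ge c\min\{1,T\varrho^2\vartheta^2\}\ge c\min\{1,A\kappa^4k\}.$$

The assumption on $k$ makes (7) an arbitrarily small constant multiple of this quantity. Since $H$ is a metric and $H^2\le2\,\mathrm{TV}$, the same lower bound holds for the real laws averaged over the losses. By joint convexity of $H^2$, it holds for some fixed realization of $\Pi_0,\Pi_1$. That realization defines a deterministic pair of adjacent datasets, and $D_\zeta\ge D_{1/2}\ge H^2$. ∎

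### B.6 Proof of Proposition 1

After rescaling, the objective error is at most $\epsilon_0=\kappa^2/n^2$. Comparison with the center $w$ shows that an approximate minimizer $z$ has $\|z-w\|\le3\kappa$. So its error $r=z-\phi_i(w)$ has norm at most $4\kappa$.

With $\psi$ as in Lemma 1, we have $\psi(\tilde w)\ge\psi(w)+\langle z,\tilde w-w\rangle-\epsilon_0$ for every $\tilde w$. The exact minimizer satisfies the same inequality. For a unit vector $\tau$ and $s>0$, it follows that
$$|\langle r,\tau\rangle|\le\frac{\psi(w+s\tau)+\psi(w-s\tau)-2\psi(w)+2\epsilon_0}s.$$
By (1), the right side has mean at most $4s+2\epsilon_0/s$ at $w=W$. Taking $s=\kappa/n$ gives
$$\mathbb E|\langle r,\tau\rangle|\le6\kappa/n,\qquad\mathbb E\,rr^\top\preceq(24\kappa^2/n)I.\tag{12}$$
These bounds also hold for convex combinations of the clients' errors.

In Lemma 4 we must replace $\nabla v$ by $\nabla v+r$, where $r$ is such a combination, and $\nabla u$ by $\nabla u+r_1'-r_1$. By (12), the added term $r_1'-r_1$ contributes at most $12(3\kappa)^j\kappa/n$. By (2) and (12), changing the argument of $p$ contributes at most
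$$j(3\kappa)^{j-1}\big(\mathbb E\|\Theta r\|^2\big)^{1/2}\big(\mathbb E(\partial_\tau u)^2\big)^{1/2}\le Cj\,3^j\kappa^{j+1}/n.$$

The moment bounds of Theorem 2 therefore lose only a factor $C3^j$. By (12), its last bound loses only a constant. The factorial in Lemma 2 absorbs $3^j$, so the upper-bound proofs in B.3 and B.4 apply with larger constants. ∎
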